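# Lower bounds for the inner work of the low-rank Sylvester ADI iteration with unpreconditioned Krylov solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the inexact low-rank ADI iteration for Sylvester equations contains two iterative linear solves, for which Kürschner has given dynamic stopping criteria. We study how much another strategy can gain when the inner solvers are unpreconditioned Krylov methods with zero initial guess. The coefficients are symmetric with spectra in $[1,\kappa]$, $\kappa\ge2$, and the right-hand side has rank one and norm one. We admit all runs in exact arithmetic that reduce the computed residual to $\varepsilon$, never let it exceed $1/\varepsilon$, and keep the residual gap below $\varepsilon$ at every step. For $\varepsilon\le\kappa^{-C_0}$, with an absolute constant $C_0$, every such run on a sufficiently large tridiagonal test equation needs $\Omega(\sqrt\kappa\log^2(1/\varepsilon))$ inner iterations. This holds for all complex shifts, stopping rules and Krylov methods. The known criteria attain this order, while Lanczos projection needs only $O(\sqrt\kappa\log(1/\varepsilon))$ steps. For fixed $\kappa$, $\varepsilon\to0$ and shifts with the Zolotarev limit distribution, we also find the leading constant. On the test equation, the known criteria are then optimal among all tolerances that guarantee the gap bound, and they save asymptotically one third of the work done with fixed tolerances.

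## 1 Introduction

This paper concerns the cost of solving a large Sylvester equation

$$AX+XB=-fg^*,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{m\times m},\tag{1}$$

by the low-rank alternating directions implicit (ADI) iteration [2, 3]. A step of this method needs one shifted solve with $A$ and one with $B$. If these are done by Krylov subspace methods, the natural measure of work is the total number of inner iterations.

The inner solves may become less accurate as the outer iteration converges. Kürschner and Freitag [12] showed this for Lyapunov equations. Kürschner [11] derived coupled stopping criteria for the two sequences of systems in the Sylvester case, and reported time savings between 18% and 44%. Another perturbation analysis is given in [14]. These results are sufficient conditions. They leave open whether better tolerances could save much more, perhaps together with shifts that make the inner systems easier or with a different balance between the two systems.

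The closest work on cost that we know of estimates the work of particular strategies. That relaxation typically gains only a bounded factor was observed for inexact Krylov methods in [8]. Güttel and Schweitzer [9] compared upper bounds and experiments for matrix functions, and found two rational Krylov methods with polynomial inner solves to be generally uncompetitive. We know of no earlier lower bound for inexact ADI with Krylov inner solves beyond the one valid for every polynomial method.

Let $A$ and $B$ be symmetric with spectra in $[1,\kappa_A]$ and $[1,\kappa_B]$, and let $N_A,N_B$ be the total numbers of inner iterations. Our main result is that, on an explicit test equation,

$$\frac{N_A}{\sqrt{\kappa_A}}+\frac{N_B}{\sqrt{\kappa_B}}\ \ge\ c_0\log^2\frac1\varepsilon .$$

It applies to unpreconditioned Krylov solves started from zero, to runs that control the residual as in Definition 1, and to $\varepsilon$ below a fixed negative power of $\max(\kappa_A,\kappa_B)$. The criteria of [11] attain the bound up to an absolute constant.

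The bound is specific to ADI, because the equation itself can be solved with a single factor $\log(1/\varepsilon)$. It also cannot be obtained by adding worst-case bounds for the individual solves. The inner right-hand sides are produced by the iteration and may be concentrated on a small part of the spectrum, which a Krylov method can exploit. We count zeros instead. Every step that makes progress adds zeros to the polynomials representing the residual factors, and later steps cannot remove them.

Section 2 fixes the cost model and bounds the work of the criteria from [11]. Section 3 proves the lower bound and shows that it does not hold for $N_A$ alone. Section 4 determines the leading constant in two special settings, and Section 5 lists open questions.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|p\|_S$ for the maximum modulus of a function on $S$, and $|S|$ for Lebesgue measure. Krylov spaces are $\mathcal K_\ell(A,w)=\operatorname{span}\{w,\dots,A^{\ell-1}w\}$, with $\mathcal K_0=\{0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We set

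$$L=\log(1/\varepsilon),\qquad J=[1,2],\qquad \lambda(x,p)=\log\left|\frac{x+p}{x-p}\right| .$$

Let $G_\kappa$ be the Green function of the complement of $[1,\kappa]$ with pole at infinity. For a polynomial $p$ of degree at most $N$,

$$|p(z)|\le e^{NG_\kappa(z)}\|p\|_{[1,\kappa]},\qquad G_\kappa(z)\le 2\operatorname{arsinh}\sqrt{\frac{|z-1|}{\kappa-1}} .\tag{2}$$

The first estimate is the Bernstein–Walsh inequality [15]. The second is an equality for real $z\le1$.

## 2 The low-rank ADI iteration with Krylov inner solves

Throughout, $f$ and $g$ are unit vectors, and $A,B$ are symmetric with spectra in $[1,\kappa_A]$ and $[1,\kappa_B]$. We assume $\kappa_A,\kappa_B\ge2$ and put $\kappa=\max(\kappa_A,\kappa_B)$. Arithmetic is exact.

### 2.1 Review of the iteration and cost model

Start with $w_0=f$, $t_0=g$ and $X_0=0$. Step $k$ selects shifts $\alpha_k,\beta_k\in\mathbb C$ and vectors

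$$z_k\in\mathcal K_{\ell_k^A}(A,w_{k-1}),\qquad y_k\in\mathcal K_{\ell_k^B}(B^*,t_{k-1}).\tag{3}$$

With $\gamma_k=-(\alpha_k+\beta_k)$, it then sets

$$w_k=w_{k-1}+\gamma_kz_k,\qquad t_k=t_{k-1}+\overline{\gamma_k}\,y_k,\qquad X_k=X_{k-1}+\gamma_kz_ky_k^* .$$

The inner residuals are

$$r_k^A=w_{k-1}-(A+\beta_kI)z_k,\qquad r_k^B=t_{k-1}-(B+\alpha_kI)^*y_k .$$

This is Algorithm 1 of [11], with identity mass matrices and with inner solvers restricted by (3). The work of a run is measured by $N_A=\sum_k\ell_k^A$ and $N_B=\sum_k\ell_k^B$.

Condition (3) covers CG, MINRES, GMRES, BiCGstab and Chebyshev iteration with zero initial guess. It also covers restarts and polynomial preconditioning if every matrix-vector product is counted. All choices may depend on full knowledge of the equation.

The computed residual is $w_kt_k^*$, and the *residual gap* is

$$\Delta\mathcal R_k=w_kt_k^*-(AX_k+X_kB+fg^*).$$

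Inserting the updates gives, as in [11, Theorem 2],

$$\Delta\mathcal R_0=0,\qquad \Delta\mathcal R_k-\Delta\mathcal R_{k-1}=\gamma_k\big(r_k^Ay_k^*+z_k(r_k^B)^*\big).\tag{4}$$

**Definition 1.** A run with $K$ steps is *$\varepsilon$-accurate* if $\|w_Kt_K^*\|\le\varepsilon$ and

$$\|\Delta\mathcal R_k\|\le\varepsilon,\qquad \|w_kt_k^*\|\le1/\varepsilon\qquad(0\le k\le K).$$

The gap condition is enforced by the criterion in [11, Theorem 3] and by its theoretical back-looking version. It also admits rules that use the exact gap in place of an estimate. The last condition only excludes extreme intermediate growth.

### 2.2 The work needed with dynamic stopping criteria

We use the following instance of the criterion in [11], where $k_{\max}$ bounds the number of outer steps:

$$\|r_k^A\|\,\|t_{k-1}\|\le\frac{\varepsilon}{20k_{\max}},\qquad \|r_k^B\|\,\|w_{k-1}\|\le\frac{\varepsilon}{20k_{\max}} .\tag{5}$$

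For shifts $\alpha_k=\beta_k=p_k>0$, put

$$b_k(x)=\prod_{j\le k}\frac{x-p_j}{x+p_j},\qquad M_k=\|b_k\|_{[1,\kappa_A]}\|b_k\|_{[1,\kappa_B]} .$$

The first two estimates below are a special case of the analysis in [11].

**Lemma 1.** Let $\alpha_k=\beta_k=p_k>0$. Use MINRES or Chebyshev iteration until (5) holds, and stop the outer iteration as soon as $\|w_kt_k^*\|\le\varepsilon$. Then every executed step $k\le k_{\max}$ satisfies

$$\|\Delta\mathcal R_k\|\le\frac\varepsilon4,\qquad \|w_kt_k^*\|\le M_k+\frac\varepsilon4,\qquad \ell_k^A\le1+\frac{\log(54k_{\max}M_{k-1}/\varepsilon)}{G_{\kappa_A}(-p_k)},$$

and the analogous bound holds for $\ell_k^B$.

*Proof.* The matrix $\mathcal C_A=(A-p_kI)(A+p_kI)^{-1}$ is a contraction, and

$$w_k=\mathcal C_Aw_{k-1}+(I-\mathcal C_A)r_k^A .\tag{6}$$

The same holds for $t_k$ with a contraction $\mathcal C_B$. Both the increment (4) and the matrix $w_kt_k^*-\mathcal C_Aw_{k-1}t_{k-1}^*\mathcal C_B$ therefore have norm at most

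$$2\|r_k^A\|\|t_{k-1}\|+2\|r_k^B\|\|w_{k-1}\|+4\|r_k^A\|\|r_k^B\|\le\frac{\varepsilon}{4k_{\max}} .$$

Here we used (5) and $\|w_{k-1}\|\|t_{k-1}\|>\varepsilon$. Summation gives the first two estimates, and hence $\|w_{k-1}\|\|t_{k-1}\|\le\frac43M_{k-1}$. The third follows because $\ell$ inner steps leave a residual of norm at most $2e^{-\ell G_{\kappa_A}(-p_k)}\|w_{k-1}\|$. ∎

**Corollary 2.** For $\varepsilon\le1/\kappa$, criterion (5) with suitable real shifts gives an $\varepsilon$-accurate run with

$$N_A\le C\sqrt{\kappa_A}\,L^2,\qquad N_B\le C\sqrt{\kappa_B}\,L^2 .$$

*Proof.* Cycle through the shifts $1,2,4,\dots$ that do not exceed $\min(\kappa_A,\kappa_B)$. Every point of the shorter interval lies in $[p,2p]$ for one such shift $p$. Thus $M_k\le3^{-j}$ after $j$ cycles, so $\lceil L\rceil+1$ cycles suffice and we can take $k_{\max}\le CL^2$.

By (2), $G_{\kappa_A}(-p)\ge\sqrt{p/\kappa_A}$ for these shifts. One cycle therefore costs at most $CL\sum_{j\ge0}\sqrt{\kappa_A/2^j}$ iterations with $A$. The same argument applies to $B$. ∎

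### 2.3 A test equation

The *test equation* is (1) with $f=e_1$, $g=e_1$ and

$$A=\frac{\kappa_A+1}2I_n+\frac{\kappa_A-1}4\operatorname{tridiag}(1,0,1),$$

and with $B$ defined in the same way from $\kappa_B$ and $m$.

Let $U_j$ be the Chebyshev polynomials of the second kind, transplanted to $[1,\kappa_A]$. Their recurrence gives $U_j(A)e_1=e_{j+1}$ for $j<n$. Since $|U_j|\le j+1$ on the interval, every polynomial $p$ of degree at most $N<n$ satisfies

$$\|p(A)e_1\|\le\|p\|_{[1,\kappa_A]}\le(N+1)^{3/2}\|p(A)e_1\| .\tag{7}$$

The same holds for $B$.

By (3), $w_k=P_k(A)f$ and $t_k^*=g^*Q_k(B)$. Here $P_0=Q_0=1$, and $P_k,Q_k$ are polynomial multiples of $P_{k-1},Q_{k-1}$. These polynomials, and those representing the inner residuals, have degrees at most $N_A$ and $N_B$, respectively. We write

$$F_k=P_kQ_k,\qquad D=\big((N_A+1)(N_B+1)\big)^{3/2}.$$

In particular, $F_{k-1}$ divides $F_k$.

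## 3 A lower bound for the number of inner iterations

**Theorem 3.** There are absolute constants $c_0,C_0>0$ with the following property. Let $\kappa_A,\kappa_B\ge2$, $\varepsilon\le\kappa^{-C_0}$ and $n,m>\sqrt\kappa\,L^2$. Then every $\varepsilon$-accurate run of the iteration in Section 2.1 on the test equation satisfies

$$\frac{N_A}{\sqrt{\kappa_A}}+\frac{N_B}{\sqrt{\kappa_B}}\ \ge\ c_0L^2 .$$

The proof uses a weighted count of the zeros of a nonzero polynomial,

$$V(p)=\sum_{p(\zeta)=0}(1+|\zeta|)^{-2/3},$$

taken with multiplicity. It is additive under multiplication. We show that the run forces $V(F_k)\ge cL^2$ for some $k$, and that this requires a large degree.

### 3.1 Reduction to a scalar recurrence

Call $d$ a *normalized quadratic* if

$$d(x)=\frac{(x+\alpha)(x+\beta)}{(1+|\alpha|)(1+|\beta|)}\quad\text{for some }\alpha,\beta\in\mathbb C .$$

**Lemma 4.** Consider a run on the test equation with $n>N_A$, $m>N_B$ and $\|\Delta\mathcal R_k\|\le\varepsilon$ for all $k$. For every step $k$ there is a normalized quadratic $d_k$ with

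$$|d_k(x)F_k(x)-d_k(-x)F_{k-1}(x)|\le48D\varepsilon\qquad(x\in J).$$

*Proof.* We omit the index $k$ where possible. If $\gamma=0$, then $F_k=F_{k-1}$ and we take $d(x)=x^2$. Assume $\gamma\ne0$.

We first rule out cancellation between the two terms in (4). Replace $(\alpha,\beta)$ by $(\alpha-s,\beta+s)$, keeping $z$ and $y$. This changes neither $\gamma$ nor the iterates, but it replaces $r^A$ by $r^A-sz$ and $(r^B)^*$ by $(r^B)^*+sy^*$. We may therefore assume $r^A\perp z$. Projecting (4) from the left onto $\operatorname{span}\{z\}$ and onto its orthogonal complement gives

$$\|\gamma z\|\,\|r^B\|\le2\varepsilon,\qquad \|r^A\|\,\|\gamma y\|\le2\varepsilon .$$

Write $r^A=\varphi(A)f$, $(r^B)^*=g^*\psi(B)$, $u=P_k-P_{k-1}$ and $v=Q_k-Q_{k-1}$. With $\eta=2D\varepsilon$, estimate (7) yields

$$\|u\|_J\|\psi\|_J\le\eta,\qquad\|\varphi\|_J\|v\|_J\le\eta .\tag{8}$$

The definitions of the inner residuals read

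$$\gamma P_{k-1}=(x+\beta)u+\gamma\varphi,\qquad \gamma Q_{k-1}=(x+\alpha)v+\gamma\psi,\tag{9}$$

or equivalently

$$(x+\beta)P_k=(x-\alpha)P_{k-1}-\gamma\varphi,\qquad (x+\alpha)Q_k=(x-\beta)Q_{k-1}-\gamma\psi .\tag{10}$$

Multiply the two equations in (10) and insert (9) into the mixed terms. Since $\gamma+\alpha+\beta=0$, we obtain

$$
\begin{aligned}
&(x+\alpha)(x+\beta)F_k-(x-\alpha)(x-\beta)F_{k-1}\\
&\qquad=-(x-\beta)(x+\alpha)\varphi v-(x-\alpha)(x+\beta)\psi u-2x\gamma\varphi\psi .
\end{aligned}\tag{11}
$$

Inserting (9) into $F_k-F_{k-1}=P_{k-1}v+Q_{k-1}u+uv$ gives

$$F_k-F_{k-1}=\varphi v+\psi u+2x\,uv/\gamma .\tag{12}$$

By (8), $\|\gamma\varphi\psi\|_J\,\|uv/\gamma\|_J\le\eta^2$, so one of these two factors is at most $\eta$. If it is the first, (11) proves the claim with the bound $12\eta$. If it is the second, (12) gives $|F_k-F_{k-1}|\le6\eta$ on $J$, and $d(x)=x^2$ gives the bound $24\eta$. ∎

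### 3.2 The zeros created by one step

We measure the progress associated with a normalized quadratic by

$$s(d)=\int_J\Big|\log\Big|\frac{d(-x)}{d(x)}\Big|\Big|\,dx=\int_J|\lambda(x,\alpha)+\lambda(x,\beta)|\,dx .$$

For all $p,q\in\mathbb C$,

$$\int_J|\lambda(x,p)|\,dx\le\frac C{1+|p|},\qquad \int_J|\lambda(x,p)-\lambda(x,q)|\,dx\le C|p-q|^{1/2}.\tag{13}$$

For the first estimate, use local integrability of the logarithm if $|p|\le4$, and $|\lambda(x,p)|\le8/|p|$ otherwise. For the second, use $\big|\log|a/b|\big|\le|a-b|^{1/2}(|a|^{-1/2}+|b|^{-1/2})$. In particular, $s(d)\le C$.

For $|\alpha|\ge4$, the factor $|x+\alpha|/(1+|\alpha|)$ is at least $2/5$ on $J$. For $|\alpha|\le4$, it is at least $|x+\alpha|/5$. This gives the last two of the following estimates, and the first is immediate:

$$|d(z)|\le(1+|z|)^2,\qquad\big|\{x\in J:|d(x)|<\delta\}\big|\le C\sqrt\delta,\qquad\int_J\big|\log|d|\big|\,dx\le C .\tag{14}$$

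**Lemma 5.** There is an absolute constant $H_0$ such that the following holds for $H\ge H_0$. Let $S\subset J$ be closed with $|S|\ge1/2$. Let $d$ be a normalized quadratic and $\chi$ a nonzero polynomial with

$$|d(x)\chi(x)-d(-x)|\le e^{-H}\qquad(x\in S).$$

Then

$$s(d)\le C\left(\frac{V(\chi)}H+e^{-H/400}\right).$$

*Proof.* Put $V=V(\chi)$ and $\Phi(z)=d(z)\chi(z)-d(-z)$.

*Growth of $\chi$.* On $S$ we have $|\chi|\le10/|d|$. By (14), the mean of $\log|\chi|$ over $S$ is at most $C$. For a zero $\zeta$ of $\chi$, $x\in J$ and $|z|=R\ge1$,

$$\log\frac{|z-\zeta|}{|x-\zeta|}\le\log\Big(1+\frac{R+2}{|x-\zeta|}\Big)\le\frac32\Big(\frac{R+2}{|x-\zeta|}\Big)^{2/3}.$$

The mean of the right side over $S$ is at most $CR^{2/3}(1+|\zeta|)^{-2/3}$. Summing over the zeros gives an absolute constant $C_1$ with

$$\log|\chi(z)|\le C_1+C_1VR^{2/3}\qquad(|z|=R\ge1).$$

Define

$$a=\min\Big\{\frac H{100C_1V},\ e^{H/400}\Big\},\qquad R=a^{3/2},$$

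where the first entry is infinite if $V=0$. If $a<64$ and $H_0$ is large, then $V/H\ge c$ and the claim follows from $s(d)\le C$. So assume $a\ge64$. On $|z|=R$ we then have

$$|\Phi(z)|\le Ca^3e^{H/100}\le Ce^{H/50}.$$

*Smallness of $\Phi$ on a disc.* Let $\nu=\lceil H/(5\log a)\rceil$. For $1\le j\le\nu$, let $x_j$ be the smallest point with $|S\cap[1,x_j]|=j/(2\nu)$. Then $x_j\in S$ and $|x_j-x_i|\ge|j-i|/(2\nu)$.

For $|z|\le a$, the moduli of the Lagrange basis polynomials for these nodes sum to at most

$$\frac{(4\nu(a+2))^{\nu-1}}{(\nu-1)!}\le(4e(a+2))^\nu\le a^{2\nu}.$$

By Hermite's integral formula on the circle of radius $R$, the interpolation error for $\Phi$ at such $z$ is at most

$$\frac R{R-a}\Big(\frac{a+2}{R-2}\Big)^\nu Ce^{H/50}\le Ca^{-\nu/3}e^{H/50}.$$

For large $H_0$ it follows that

$$|\Phi(z)|\le a^2e^{-3H/5}+Ce^{-H/15+H/50}\le e^{-H/25}\qquad(|z|\le a).\tag{15}$$

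*Position of the shifts.* Let $\delta=e^{-H/50}$, so that $\delta(1+a)\le1$. Suppose that $\delta<|\beta|\le a$. Since $\Phi(-\beta)=-d(\beta)$, estimate (15) gives

$$2|\beta|\,|\alpha+\beta|\le\delta^2(1+|\alpha|)(1+|\beta|).$$

Therefore $|\alpha+\beta|\le\frac\delta2(1+a+|\alpha+\beta|)(1+a)$, and hence

$$|\alpha+\beta|\le\delta(1+a)^2\le4e^{-3H/200}.$$

Because $\lambda(x,\beta)=-\lambda(x,-\beta)$, the second estimate in (13) yields $s(d)\le Ce^{-3H/400}$. The same argument applies if $\delta<|\alpha|\le a$.

In the remaining case, each of $|\alpha|,|\beta|$ is at most $\delta$ or larger than $a$. Then (13) and $\lambda(x,0)=0$ give $s(d)\le C(\delta^{1/2}+1/a)$. The definition of $a$ completes the proof. ∎

### 3.3 Counting the zeros of all steps

**Lemma 6.** Let $p$ have degree at most $N$, let $\kappa\ge2$, and let $x_0\in J$ with $p(x_0)\ne0$. Then

$$V(p)\le C\left(\frac N{\sqrt\kappa}+\log\frac{\|p\|_{[1,\kappa]}}{|p(x_0)|}\right).$$

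*Proof.* Denote the logarithm by $T\ge0$, and let $n_p(t)$ count the zeros in $|z-x_0|\le t$. Jensen's formula on the circle $|z-x_0|=et$, together with (2), gives

$$n_p(t)\le T+CN\sqrt{t/\kappa}\qquad(t\ge1).$$

Since $1+|\zeta|\ge|\zeta-x_0|/2$, we have $V(p)\le C\sum_{j\ge0}2^{-2j/3}n_p(2^j)$. Both resulting geometric series converge. ∎

*Proof of Theorem 3.* Put $\tau=N_A/\sqrt{\kappa_A}+N_B/\sqrt{\kappa_B}$. We may assume $\tau\le L^2$. Then $N_A+N_B\le\sqrt\kappa L^2$, so (7) and Lemma 4 apply. Steps with $\ell_k^A=\ell_k^B=0$ change nothing. After deleting them, $K\le\sqrt\kappa L^2$.

Let $H=L/5$. Since $L\ge C_0\log\kappa$, a large enough $C_0$ makes $H$ as large as needed below and ensures

$$K\le e^{H/400},\qquad48D\le e^H .$$

The error in Lemma 4 is then at most $e^{-4H}$.

Write $q_k(x)=d_k(-x)/d_k(x)$. Let $k_0\le K$ be the largest index with $\sum_{k\le k_0}s(d_k)\le H/4$. Define the closed set

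$$S=\Big\{x\in J:\ |d_k(x)|\ge e^{-H}\text{ for all }k\le k_0,\ \ \sum_{k\le k_0}\big|\log|q_k(x)|\big|\le H\Big\}.$$

The second condition fails on a set of measure at most $1/4$. By (14), $|S|\ge3/4-CKe^{-H/2}\ge1/2$.

On $S$ we have $|F_k-q_kF_{k-1}|\le e^{-3H}$ for $k\le k_0$. Also, every product of distinct factors $q_j$ with $j\le k_0$ has modulus in $[e^{-H},e^H]$. Hence

$$|F_k-q_1\cdots q_k|\le Ke^{-2H},\qquad|F_k|\ge e^{-2H}\qquad\text{on }S,\quad k\le k_0 .\tag{16}$$

In contrast, $\|F_K\|_J\le D\varepsilon\le e^{-4H}$. Thus $k_0<K$, and the maximality of $k_0$ gives $\sum_{k\le k_0}s(d_k)\ge H/4-C$.

For $k\le k_0$, the quotient $\chi_k=F_k/F_{k-1}$ is a nonzero polynomial. By Lemma 4 and (16), $|d_k(x)\chi_k(x)-d_k(-x)|\le e^{-2H}$ on $S$. Summing Lemma 5 over $k\le k_0$ and using the additivity of $V$ gives

$$\frac H4-C\le C\Big(\frac{V(F_{k_0})}H+1\Big).$$

Therefore $V(F_{k_0})\ge cL^2$.

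Finally, choose $x_0\in S$. By (7) and Definition 1,

$$\|P_{k_0}\|_{[1,\kappa_A]}\|Q_{k_0}\|_{[1,\kappa_B]}\le D/\varepsilon .$$

Apply Lemma 6 to $P_{k_0}$ and to $Q_{k_0}$ and add the results. With (16), this gives

$$V(F_{k_0})\le C\big(\tau+\log(D/\varepsilon)+2H\big)\le C(\tau+2L).$$

Comparing the two estimates proves $\tau\ge c_0L^2$ once $C_0$ is large. ∎

**Discussion and consequences.** Let $\kappa_A=\kappa_B=\kappa$ and $\varepsilon\le\kappa^{-C_0}$, where we may take $C_0\ge1$. By Corollary 2 and Theorem 3, the least worst-case work of an $\varepsilon$-accurate run is $\Theta(\sqrt\kappa L^2)$. No change of shifts, tolerances or Krylov solver improves on Corollary 2 by more than an absolute factor. We have not optimized the constants, and the value of $C_0$ given by the proof is large.

The equation itself is cheaper. The operator $X\mapsto AX+XB$ has spectrum in $[2,2\kappa]$, so MINRES applied to it reaches residual $\varepsilon$ in $j=O(\sqrt\kappa L)$ steps. Its iterate lies in $\mathcal K_j(A,f)\otimes\mathcal K_j(B,g)$ and can be obtained from two Lanczos processes of length $O(j)$. Projection methods with small memory requirements are described in [6, 10]. Within our model, inexact ADI thus loses a factor of order $\log(1/\varepsilon)$.

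### 3.4 Moving the work to one sequence of systems

It is suggested in [11] to favour the cheaper of the two systems when choosing the tolerances. If the shifts are adapted as well, the second logarithm can be removed from one side.

**Proposition 7.** Fix $\kappa_A,\kappa_B$. For all sufficiently small $\varepsilon$, every equation as in Section 2 has an $\varepsilon$-accurate run with $N_A\le C\sqrt{\kappa_A}\,L$ and $N_B=O(L^2)$. The last constant depends on $\kappa_A$ and $\kappa_B$.

*Proof.* Let $\alpha_k$ cycle $\lceil L\rceil+1$ times through the $\nu=\lceil\sqrt{\kappa_A}\rceil$ Chebyshev nodes of $[1,\kappa_A]$. Let all $\beta_k$ equal a large number $\beta\ge\kappa$. Set

$$z_k=\beta^{-1}(I-A/\beta)w_{k-1},$$

so that $\ell_k^A=2$. Compute $y_k$ by MINRES with $\|r_k^B\|\le\varepsilon^2\|t_{k-1}\|$, which takes $O(L)$ iterations. The work is then as claimed, and

$$r_k^A=\beta^{-2}A^2w_{k-1},\qquad w_k=\beta^{-1}\big(A-\alpha_kI+\alpha_kA/\beta\big)w_{k-1},\qquad\|t_k\|\le\frac{\beta(1+2\varepsilon^2)}{1+\alpha_k}\|t_{k-1}\| .$$

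For small $\varepsilon$ we have $(1+2\varepsilon^2)^K\le2$, and therefore

$$\|w_k\|\|t_k\|\le2\max_{x\in[1,\kappa_A]}\prod_{j\le k}\frac{|x-\alpha_j|}{1+\alpha_j}+O(1/\beta).$$

A full cycle contributes a factor of at most $2e^{-\nu G_{\kappa_A}(-1)}\le2e^{-2}<e^{-1}$. For large $\beta$, the computed residuals are thus bounded in terms of $\kappa_A$, and the last one is at most $\varepsilon$. By (4), all gaps are $O(K\varepsilon^2)+O(1/\beta)$. This is at most $\varepsilon$ if we take first $\varepsilon$ small and then $\beta$ large. ∎

As $\beta\to\infty$, this run becomes a generalized ADI iteration that inverts only shifted copies of $B$; see [1, 13] for such methods. Its purpose here is to show that Theorem 3 cannot be split into separate bounds for $N_A$ and $N_B$.

## 4 The leading constant and the gain from relaxation

In this section $\kappa_A=\kappa_B=\kappa$ is fixed and $\varepsilon\to0$. We write $E=[1,\kappa]$, $G=G_\kappa$ and $N=N_A+N_B$. All shifts lie in $E$, and a run stops at the first $K$ with $\|w_Kt_K^*\|\le\varepsilon$.

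### 4.1 Safe tolerances and equidistributed shifts

Call tolerances $\delta_k^A,\delta_k^B$ *safe* if $\|\Delta\mathcal R_k\|\le\varepsilon$ holds for all vectors $z_k\in\mathbb C^n$, $y_k\in\mathbb C^m$ with $\|r_k^A\|\le\delta_k^A$ and $\|r_k^B\|\le\delta_k^B$. The proof of Lemma 1 shows that the tolerances in (5) are safe in its setting.

Conversely, suppose that a run uses safe tolerances at every step. In (4), take $r_k^B=0$ and $\|r_k^A\|=\delta_k^A$. The exact solution $y_k$ satisfies $\|\gamma_ky_k\|\ge\|t_{k-1}\|/\kappa$, so $\delta_k^A\|t_{k-1}\|\le2\kappa\varepsilon$. By symmetry, the run satisfies

$$\|r_k^A\|\,\|t_{k-1}\|\le2\kappa\varepsilon,\qquad\|r_k^B\|\,\|w_{k-1}\|\le2\kappa\varepsilon .\tag{17}$$

Let $\mu$ be the probability measure on $E$ with density proportional to $((x^2-1)(\kappa^2-x^2))^{-1/2}$. It is the Green equilibrium measure of $E$ in the right half-plane, and the limit distribution of Zolotarev's shifts. We use the classical fact [16] that

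$$\int\lambda(x,p)\,d\mu(p)=\rho\qquad(x\in E)\tag{18}$$

for a constant $\rho>0$. Define

$$c_\kappa=\frac1\rho\int\frac{d\mu(p)}{G(-p)} .$$

A sequence $(p_k)\subset E$ is *equidistributed* if the empirical measures of $p_1,\dots,p_k$ converge weakly to $\mu$. Sequences of this kind are used as poles in [7].

**Theorem 8.** Fix $\kappa\ge2$ and an equidistributed sequence $(p_k)$.

(a) Let $\alpha_k=\beta_k=p_k$, and use MINRES or Chebyshev iteration. For every equation as in Section 2, criterion (5) with $k_{\max}=\lceil L/\rho\rceil$ gives
$$N\le\big(\tfrac12+o(1)\big)c_\kappa L^2 .$$
The fixed tolerances $\delta_k^A=\delta_k^B=\varepsilon/20$ give $N\le(\frac34+o(1))c_\kappa L^2$.

(b) On the test equation with $n,m>c_\kappa L^2$, every run with safe tolerances satisfies
$$N\ge\big(\tfrac12-o(1)\big)c_\kappa L^2$$
in each of the following cases:

- (i) $\alpha_k=\beta_k=p_k$, and the inner solvers are arbitrary subject to (3);
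- (ii) $\alpha_k,\beta_k\in E$ are arbitrary, and the inner solver is Chebyshev iteration for the shifted interval $E$.

(c) On the same equation, in case (i), the fixed tolerances $\varepsilon/20$ require $N\ge(\frac34-o(1))c_\kappa L^2$.

### 4.2 Proof of the asymptotic bounds

For shifts in $E$, set

$$\Pi_k(x)=\prod_{j\le k}\frac{(x-\alpha_j)(x-\beta_j)}{(x+\alpha_j)(x+\beta_j)},\qquad h_k=\frac1{G(-\alpha_k)}+\frac1{G(-\beta_k)},\qquad W_k=\sum_{j\le k}h_j .$$

**Lemma 9.** For all shifts in $E$, we have $\|\Pi_k\|_E\ge e^{-W_k/c_\kappa}$. If $\alpha_k=\beta_k=p_k$ is equidistributed, then

$$W_k=2\rho c_\kappa k+o(k),\qquad\log\|\Pi_k\|_E=-2\rho k+o(k).$$

*Proof.* The function

$$h(z)=\operatorname{Re}\frac1{2\operatorname{arsinh}\sqrt{(z+1)/(\kappa-1)}}$$

is positive and harmonic in the right half-plane, and $h(p)=1/G(-p)$ on $E$. Let $u$ solve the Dirichlet problem in the half-plane minus $E$, with $u=h$ on $E$ and $u=0$ on the imaginary axis and at infinity.

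The maximum principle gives $u\le h$, with equality on $E$. Hence $u$ is superharmonic in the half-plane. By the Riesz representation theorem [15, 16], it is the Green potential of a positive measure $\sigma$ on $E$. In particular,

$$\int\lambda(x,p)\,d\sigma(x)=\frac1{G(-p)}\qquad(p\in E).$$

Integrating against $\mu$ and using (18) shows that $\sigma(E)=c_\kappa$. Since $\int\log|\Pi_k|\,d\sigma=-W_k$, the first claim follows.

For equidistributed shifts, weak convergence gives the formula for $W_k$. It remains to bound $\|\Pi_k\|_E$ from above. The truncated kernel $\min(\lambda,T)$ is continuous on $E\times E$, so its averages over $p_1,\dots,p_k$ converge uniformly in $x$ to its $\mu$-integral. By (18) and Dini's theorem, that integral tends uniformly to $\rho$ as $T\to\infty$. Thus $\log\|\Pi_k\|_E\le-2\rho k+o(k)$. ∎

*Proof of Theorem 8.* (a) Here $\Pi_k=b_k^2$, so $M_k=e^{-2\rho k+o(k)}$. By Lemma 1, the run with (5) ends after at most $K_1=L/(2\rho)+o(L)$ steps, and step $k$ costs at most $h_k(L-2\rho k)+o(L)$.

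With fixed tolerances, (6) gives $\|w_k\|,\|t_k\|\le\|b_k\|_E+k\varepsilon/10$. The run again ends within $L/(2\rho)+o(L)$ steps, and step $k$ costs at most $h_k(L-\rho k)+o(L)$.

Both claims now follow from summation by parts, which gives for $j=1,2$

$$\sum_{k\le K_1}h_k(L-j\rho k)=2\rho c_\kappa\Big(LK_1-\frac{j\rho K_1^2}2\Big)+o(L^2)=\Big(1-\frac j4+o(1)\Big)c_\kappa L^2 .$$

(b) We may assume $N\le c_\kappa L^2$. Then (7) applies, and $\eta:=2\kappa D\varepsilon=e^{-L+o(L)}$. Fix $\theta\in(0,1)$. Since the $h_k$ are bounded below, all indices with $W_k\le c_\kappa L$ are $O(L)$.

Let $\varphi,\psi$ represent the inner residuals of step $k$, now with the actual shifts. By (17),

$$\|\varphi\|_E\|Q_{k-1}\|_E\le\eta,\qquad\|\psi\|_E\|P_{k-1}\|_E\le\eta .$$

As $\|P_{k-1}\|_E\|Q_{k-1}\|_E>\varepsilon$, we also have $\|\varphi\psi\|_E\le\eta^2/\varepsilon$. Multiply the equations in (10) and use that every factor of $\Pi_k$ has modulus at most one on $E$. This gives

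$$\|F_k-\Pi_k\|_E\le e^{-L+o(L)}\qquad(k\le K,\ k=O(L)).\tag{19}$$

Since $\|F_K\|_E\le D\varepsilon$, Lemma 9 and (19) imply $W_K>(1-\theta)c_\kappa L$ for small $\varepsilon$.

Consider a step with $W_{k-1}\le(1-\theta)c_\kappa L$. Write $\varphi=\pi_kP_{k-1}$, where $\pi_k$ is the residual polynomial of the inner solver. It has degree at most $\ell=\ell_k^A$ and satisfies

$$\pi_k(-\beta_k)=1,\qquad\|\pi_kF_{k-1}\|_E\le\eta .$$

We claim that, uniformly over these steps and for small $\varepsilon$,

$$\log\|\pi_k\|_E\le-(1-\theta)L+W_{k-1}/c_\kappa+o(1)\,\ell .\tag{20}$$

In case (i), let

$$E_k=\{x\in E:\ \log|\Pi_{k-1}(x)|\ge-W_{k-1}/c_\kappa-\theta L/2\}.$$

By (18) and Lemma 9, both the $\mu$-mean and the maximum of $\log|\Pi_{k-1}|$ equal $-W_{k-1}/c_\kappa+o(L)$. Hence $\mu(E\setminus E_k)=o(1)$. The density of $\mu$ is bounded below, so $|E\setminus E_k|=o(1)$ as well.

On $E_k$, (19) gives $|F_{k-1}|\ge|\Pi_{k-1}|/2$, and therefore

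$$\log|\pi_k|\le-L+W_{k-1}/c_\kappa+\theta L/2+o(L).$$

Remez's inequality [5] states that $\|\pi_k\|_E\le e^{C\ell\sqrt s}\|\pi_k\|_{E_k}$ whenever $|E\setminus E_k|\le s|E|$ with $s\le1/2$. This proves (20).

In case (ii), Lemma 9 and (19) give $\|F_{k-1}\|_E\ge\frac12e^{-W_{k-1}/c_\kappa}$. By Markov's inequality $\|F_{k-1}'\|_E\le2N^2\|F_{k-1}\|_E/|E|$, we have $|F_{k-1}|\ge\frac12\|F_{k-1}\|_E$ on a subinterval of length $\Omega(L^{-4})$. The polynomial $\pi_k$ is a multiple of the transplanted Chebyshev polynomial $T_\ell(\cos t)=\cos\ell t$. Its maximum on that subinterval is therefore $\Omega(L^{-4})\|\pi_k\|_E$. This again proves (20).

By (2), $1\le e^{\ell G(-\beta_k)}\|\pi_k\|_E$. Combine this with (20) and with the same estimate for the system with $B$. Since $G(-p)\ge G(-1)>0$ on $E$, we get

$$\ell_k^A+\ell_k^B\ge(1-o(1))\,h_k\big((1-\theta)L-W_{k-1}/c_\kappa\big).$$

Summing over these steps gives a left Riemann sum of a decreasing function. Hence

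$$N\ge(1-o(1))\int_0^{(1-\theta)c_\kappa L}\Big((1-\theta)L-\frac W{c_\kappa}\Big)\,dW=(1-o(1))\frac{(1-\theta)^2}2c_\kappa L^2 .$$

Letting $\theta\to0$ proves (b).

(c) Again assume $N\le c_\kappa L^2$. The fixed tolerances satisfy (17) during the first $O(L)$ steps, so the argument for case (i) applies. In addition, $\|\varphi\|_E\le D\varepsilon$, and (10) gives $\|P_k-b_k\|_E\le2kD\varepsilon$.

On $E_k$ we can thus use $|P_{k-1}|\ge\frac12|\Pi_{k-1}|^{1/2}$ to bound $\pi_k=\varphi/P_{k-1}$. This replaces $W_{k-1}/c_\kappa$ by $W_{k-1}/(2c_\kappa)$ in (20). The integral over the same range becomes $\frac34(1-\theta)^2c_\kappa L^2$. ∎

### 4.3 Discussion and comparison with reported experiments

On the test equation with equidistributed shifts, criterion (5) saves asymptotically exactly one third of the MINRES iterations needed with fixed tolerances. No safe rule and no other Krylov solver saves more. In particular, back-looking and the choice among safe pairs $(\delta_k^A,\delta_k^B)$ can improve only lower-order terms.

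For Chebyshev inner solves, case (ii) shows that reordering or redistributing the shifts within $E$ does not help either. This holds even though the cost of a solve varies by a factor of order $\sqrt\kappa$ across $E$.

We report no new experiments. In [11, Table 2], back-looking (in its "mid" variant where there is a choice) reduces the total inner iteration counts of the four examples by about 34%, 27%, 33% and 49%. Those runs use preconditioners, other shifts and $\varepsilon=10^{-8}$, so Theorem 8 does not apply to them. The first three values are nevertheless close to one third.

## 5 Conclusions and open questions

For symmetric Sylvester equations with spectra in $[1,\kappa]$ and rank-one right-hand side, and for $\varepsilon\le\kappa^{-C_0}$, an $\varepsilon$-accurate low-rank ADI run with unpreconditioned Krylov solves started from zero needs $\Theta(\sqrt\kappa\log^2(1/\varepsilon))$ inner iterations in the worst case. The dynamic criteria of [11] attain this order. In the two settings of Theorem 8, they also attain the best leading constant.

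The best constant remains open when the shifts and the inner solver are optimized together. Our bounds also do not cover non-polynomial preconditioners, runs in which a large residual gap cancels later, or initial guesses built from earlier solves. Such initial guesses destroy the divisibility of $F_k$ by $F_{k-1}$ on which the proof rests. This supports the interest in subspace recycling expressed in [11] and pursued for Lyapunov equations in [4]. It would be useful to know how many vectors must be recycled to remove the second logarithm.
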